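# A Short Proof of Convergence of a Distributed CSMA Algorithm for Maximal Network Throughput

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive CSMA (Carrier Sense Multiple Access) lets interfering links share a channel using only local measurements. Jiang and Walrand proved that its parameters converge almost surely to values at which every link is served faster than its traffic arrives. Their theorem assumes Bernoulli arrivals with strictly feasible rates, and summability conditions on the step sizes and adjustment periods. We give a short, self-contained proof of this theorem under weaker conditions on those two sequences. A coupling at the idle state bounds the mean square measurement error, and a deterministic inequality then gives convergence. The proof uses no duality, spectral estimates or martingale theory.**

***Index Terms*—Distributed scheduling, CSMA, maximal throughput, coupling, inexact gradient method**

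## I. Introduction

Links that interfere in a wireless network must take turns, as must tasks that need a common resource. The adaptive CSMA algorithm of Jiang and Walrand [2] arranges this without a central scheduler. Each link has a "transmission aggressiveness" (TA) that sets its backoff rate, and it periodically adjusts its TA by comparing measured arrivals with measured service. The analysis is difficult because the TA's have no fixed upper bound, and large TA's can make the network slow to reach equilibrium.

The main theorem of [1] states that the TA's nevertheless converge, provided that the arrival rates are strictly feasible and the step sizes and adjustment periods are suitably chosen. The proof there obtains the limit by Lagrange duality and splits the measurement error into a bias and a noise. It bounds the bias by uniformization, an eigenvalue estimate and Cheeger's inequality. It then applies a supermartingale recurrence lemma and the $L^2$ martingale convergence theorem.

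Other proofs treat related algorithms. Jiang, Shah, Shin and Walrand [3] study a variant with step sizes $1/i$ and periods $e^{\sqrt i}$. They already avoid the supermartingale, using a Taylor expansion and a Hessian bound, but retain uniformization and a spectral mixing bound. Sanders, Borst and van Leeuwaarden [4], [5] extend the bias and noise analysis to product-form networks, using martingales and a large-deviation bound. Liu et al. [6] apply stochastic approximation with controlled Markov noise when the parameters are confined to a bounded set.

Our proof rests on two observations.

(i) Every state can be emptied in one short time window. This bounds the mean square of the *whole* measurement error by a quantity that the hypotheses of [1] already control.

(ii) Outside any ball around the target, the mean update reduces the *unsquared* distance to the target at a rate bounded away from zero. This drift absorbs small errors whatever their sign, so a mean square bound suffices.

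No cancellation between periods is needed, and so there is no reason to separate bias from noise. Both square-summability conditions of [1] also become unnecessary.

The individual tools are classical. The potential function and the a priori bound on the TA's come from [1]. The coupling is Doeblin's (see [7]). Treating near and far iterates separately is standard for subgradient methods [8], and absorbing an error by the arithmetic-geometric mean inequality is standard for inexact gradient methods. The contribution here is to show that these tools suffice.

Section II describes the model. Section III states the theorem and proves it from two lemmas, whose proofs are in Appendices VI-A and VI-B. Section IV treats a variant and Section V concludes. The last two appendices cover rate stability and more general arrivals, and the main theorem does not depend on them.

## II. Basic Model and Problem Statement

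The model is that of [1].

### A. Network Interference Model

The $K$ links are the vertices of a conflict graph, and adjacent links cannot be active together. Let $\mathcal X\subseteq\{0,1\}^K$ be the set of indicator vectors of independent sets. It contains the idle state $\mathbf 0$ and all $K$ unit coordinate vectors. The state at time $t$ is $x(t)\in\mathcal X$. An active link serves fluid at rate 1, so the service offered to link $k$ by time $t$ is $S_k(t)=\int_0^t x_k(u)\,du$.

### B. Throughput-optimality Objective

Traffic reaches link $k$ at rate $a_k(t)$. This rate is constant on each slot $[j,j+1)$, and its values in different slots are i.i.d. Bernoulli with mean $\lambda_k$. Put $A_k(t)=\int_0^t a_k(u)\,du$. The vector $\lambda$ is *strictly feasible* if
$$\lambda=\sum_{x\in\mathcal X}\bar p_x\,x$$
for a probability distribution $\bar p$ with every $\bar p_x>0$.

Let $Q_k(t)$ be the queue length at link $k$. The system is *rate stable* if $Q_k(t)/t\to0$ almost surely for every $k$. The objective is rate stability for all strictly feasible $\lambda$.

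## III. The Distributed CSMA Algorithm and Its Convergence

Fix a TA vector $\mathbf r$. In the *CSMA Markov chain*, an idle link $k$ with no active neighbor becomes active at rate $e^{r_k}$, and an active link becomes idle at rate 1. By detailed balance, the stationary distribution is
$$p(x;\mathbf r)=\frac{e^{x\cdot\mathbf r}}{C(\mathbf r)},\qquad C(\mathbf r)=\sum_{x\in\mathcal X}e^{x\cdot\mathbf r}.\tag{1}$$
The vector of stationary service rates is $\mathbf s(\mathbf r)=\sum_x p(x;\mathbf r)\,x=\nabla\log C(\mathbf r)$.

### A. The idea behind the Algorithm

Fix constants $c,\bar w>0$. Let $h(u)=\min\{c/u,\bar w\}$ for $u>0$, and $h(0)=\bar w$. Link $k$ aims for a service rate that exceeds $\lambda_k$ by at least the "gap" $h(r_k)$. Ideally $\mathbf r$ would therefore move in the direction $-\mathbf g(\mathbf r)$, where
$$g_k(\mathbf r)=s_k(\mathbf r)-\lambda_k-h(r_k).\tag{2}$$
The first lemma says that this direction makes uniform progress toward a target. Throughout, $\|\cdot\|$ is the Euclidean norm.

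*Lemma 1:* If $\lambda$ is strictly feasible, there is a vector $\mathbf r^*\ge\mathbf 0$ such that:

(a) $s_k(\mathbf r^*)>\lambda_k$ for all $k$;

(b) for every $\epsilon>0$ there is an $\eta>0$ with
$$\mathbf g(\mathbf r)\cdot\frac{\mathbf r-\mathbf r^*}{\|\mathbf r-\mathbf r^*\|}\ge\eta\qquad\text{whenever }\mathbf r\ge\mathbf 0\text{ and }\|\mathbf r-\mathbf r^*\|\ge\epsilon.\tag{3}$$

See Appendix VI-A for the proof.

### B. TA adjustment Algorithm

**Algorithm 1** ([1]): Choose deterministic step sizes $\alpha(i)>0$ and period lengths $T_i>0$. Let $t_0=0$, $t_i=t_{i-1}+T_i$ and $\mathbf r(0)=\mathbf 0$. During period $i$, which is $[t_{i-1},t_i)$, the network runs the CSMA Markov chain with parameter $\mathbf r(i-1)$, continuing from its current state. Links with empty queues send dummy packets, so the queues do not affect the chain. At time $t_i$, link $k$ computes
$$\lambda'_k(i)=\frac{A_k(t_i)-A_k(t_{i-1})}{T_i},\qquad s'_k(i)=\frac{S_k(t_i)-S_k(t_{i-1})}{T_i}$$
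and sets
$$r_k(i)=\Big[r_k(i-1)+\alpha(i)\big(\lambda'_k(i)-s'_k(i)+h(r_k(i-1))\big)\Big]_+.\tag{4}$$

Let $\bar\lambda\ge1$ be an upper bound on the instantaneous arrival rates, and put
$$\lambda_{max}=\bar\lambda+\bar w,\qquad R(m)=\lambda_{max}\sum_{i=1}^m\alpha(i).$$
Theorem 1 of [1] assumes that $T_i$ is non-decreasing and that
$$\sum_i\alpha(i)=\infty,\qquad\sum_i\alpha(i)^2<\infty,\tag{5}$$
$$\sum_m\Big[\alpha(m+1)\sum_{i=1}^m\alpha(i)\Big]^2<\infty,\tag{6}$$
$$\sum_m\frac{\alpha(m+1)}{T_{m+1}}\Big(\sum_{i=1}^m\alpha(i)\Big)\big(2e^{R(m)}\big)^{\frac52K+1}<\infty.\tag{7}$$
We need only
$$\alpha(i)\to0,\qquad\sum_i\alpha(i)=\infty,\qquad\sum_i\frac{\alpha(i)\,e^{KR(i-1)}}{T_i}<\infty.\tag{8}$$
The first two parts of (8) follow from (5). The third follows from (7), because $\sum_{i=1}^m\alpha(i)\ge\alpha(1)>0$ for $m\ge1$.

*Theorem 1:* Let the arrivals be as in Section II-B with $\lambda$ strictly feasible. Suppose that (8) holds, as it does under (5)–(7). Then Algorithm 1 satisfies $\mathbf r(i)\to\mathbf r^*$ almost surely, where $\mathbf r^*$ is deterministic and $s_k(\mathbf r^*)>\lambda_k$ for all $k$.

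*Remark 1:* Condition (8) is strictly weaker than (5)–(7). For example, it allows $\alpha(i)=i^{-1/2}$ with $T_i=2^i$.

*Remark 2:* If $T_i$ is also non-decreasing, the system is rate stable (Appendix VI-C).

### C. Some notation

The measurement error in period $i$ is
$$\xi(i)=\big(\lambda'(i)-\lambda\big)-\big(\mathbf s'(i)-\mathbf s(\mathbf r(i-1))\big).$$
With this notation, (4) reads
$$\mathbf r(i)=[\mathbf r(i-1)+\alpha(i)\mathbf v(i)]_+,\qquad\mathbf v(i)=-\mathbf g(\mathbf r(i-1))+\xi(i).\tag{9}$$
From (4) we see that $-1\le v_k(i)\le\lambda_{max}$. Hence, on every sample path,
$$\|\mathbf v(i)\|\le B:=\sqrt K\,\lambda_{max},\qquad 0\le r_k(i)\le R(i).\tag{10}$$
Any other fixed $\mathbf r(0)$ would only add a constant to the bound $R(i)$ for $i\ge1$, which does not affect the proof.

### D. Proof of Theorem 1

We first bound the mean square of $\xi(i)$. The rest of the proof is deterministic.

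*Part 1: The error.* Fix $R\ge0$ and a vector $\mathbf r$ with all $r_k\le R$. Construct the CSMA Markov chain from independent Poisson clocks. Link $k$ has a *start* clock of rate $e^{r_k}$, whose rings make it active if no neighbor is active. It also has a *stop* clock of rate 1, whose rings make it idle.

Divide time into windows of length $\delta=e^{-R}\le1$. Call a window a *reset* if no start clock rings in it and every stop clock does. At the end of a reset the state is $\mathbf 0$, whatever it was before. Windows are resets independently, each with probability at least
$$\big(e^{-1}(1-e^{-\delta})\big)^K\ge(\delta/6)^K=:q,$$
where we used $1-e^{-\delta}\ge\delta/2$.

Run two copies of the chain with the same clocks, one from an arbitrary state and one from the stationary distribution. They agree after the first reset. So, from every initial state,
$$|E\,x_k(t)-s_k(\mathbf r)|\le\rho(t):=(1-q)^{\lfloor t/\delta\rfloor}.\tag{11}$$
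Note that $\int_0^\infty\rho(t)\,dt=\delta/q\le(6e^R)^K$.

Let $y(t)=x_k(t)-s_k(\mathbf r)$, so that $|y|\le1$. Conditioning on the state at the earlier time and applying (11) gives $|E\,y(t)y(t')|\le\rho(|t-t'|)$. Integrating over $[0,T]^2$, we get
$$E\Big[\Big(\frac1T\int_0^Ty(t)\,dt\Big)^2\Big]\le\frac2T\int_0^\infty\rho(t)\,dt\le\frac{2(6e^R)^K}{T}.\tag{12}$$

By (10), this bound applies to period $i$ with $R=R(i-1)$, conditionally on the history up to $t_{i-1}$. The same integration gives $E[(\lambda'_k(i)-\lambda_k)^2]\le2/T_i$, because $a_k(t)$ and $a_k(t')$ are independent when $|t-t'|\ge1$. Therefore
$$E\|\xi(i)\|^2\le\frac{8K\,6^K\,e^{KR(i-1)}}{T_i}.$$
By (8), the sum $\sum_i\alpha(i)\|\xi(i)\|^2$ has finite expectation. Thus, almost surely,
$$\sum_i\alpha(i)\|\xi(i)\|^2<\infty.\tag{13}$$

*Part 2: Convergence.*

*Lemma 2:* Suppose that $\lambda$ is strictly feasible, $\alpha(i)\to0$ and $\sum_i\alpha(i)=\infty$. Then $\mathbf r(i)\to\mathbf r^*$ on every sample path that satisfies (13).

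The proof, in Appendix VI-B, uses only (3), (9) and the bound $\|\mathbf v(i)\|\le B$. Together with Part 1 and Lemma 1(a), Lemma 2 proves Theorem 1. ■

## IV. The Algorithm without the "gap"

Algorithm 3 of [1] is the update (4) with $h\equiv0$. The next statement contains Theorem 4 of [1].

*Theorem 2:* Under the hypotheses of Theorem 1, but with $h\equiv0$, the vector $\mathbf r(i)$ converges almost surely to a deterministic $\mathbf r^*$ with $s_k(\mathbf r^*)\ge\lambda_k$ for all $k$. If $T_i$ is also non-decreasing, the system is rate stable.

*Proof:* Positivity of $h$ serves only to make the inequality in Lemma 1(a) strict. All other steps, including Appendix VI-C, hold for any continuous non-increasing $h:[0,\infty)\to[0,\bar w]$ that tends to 0 at infinity. ■

## V. Conclusion

The convergence theorem of Jiang and Walrand follows from one second-moment estimate and one deterministic inequality. For Bernoulli arrivals with strictly feasible rates, condition (8) can replace (5)–(7). The reset argument ignores the structure of the conflict graph, and we do not claim that the exponent $K$ in (8) is optimal. A better bound on $\int_0^\infty\rho$ for a particular graph would directly weaken the requirement on $T_i$.

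## VI. Appendices

### A. Proof of Lemma 1

*Proof:* For $\mathbf r\ge\mathbf 0$, define
$$L(\mathbf r)=\log C(\mathbf r)-\lambda\cdot\mathbf r-\sum_k\int_0^{r_k}h(u)\,du.$$
Its gradient is the continuous function $\mathbf g$. (Up to a constant, $L$ is the dual function $L_2$ of [1], so our $\mathbf r^*$ is the same as the one there.)

The second derivative of $\log C$ in a direction $\mathbf z\ne\mathbf 0$ is the variance of $\mathbf z\cdot x$ under (1). This is positive, since $\mathbf z\cdot x$ takes each of the values $0,z_1,\dots,z_K$. As $h$ is non-increasing, $L$ is strictly convex.

Since $\log C(\mathbf r)\ge x\cdot\mathbf r$ for every $x\in\mathcal X$,
$$\log C(\mathbf r)-\lambda\cdot\mathbf r=\sum_x\bar p_x\big(\log C(\mathbf r)-x\cdot\mathbf r\big)\ge\bar p_{\mathbf 0}\log C(\mathbf r)\ge\bar p_{\mathbf 0}\max_kr_k.$$
The integrals in $L$ are $o(\max_kr_k)$, because $h(u)\to0$. So $L(\mathbf r)\to\infty$ as $\|\mathbf r\|\to\infty$, and $L$ has a minimizer $\mathbf r^*\ge\mathbf 0$.

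(a) Increasing $r^*_k$ cannot decrease $L$, so $g_k(\mathbf r^*)\ge0$. That is, $s_k(\mathbf r^*)\ge\lambda_k+h(r^*_k)>\lambda_k$.

(b) The left side of (3) is the slope of $L$ at $\mathbf r$ along the segment from $\mathbf r^*$ to $\mathbf r$. Along this segment the slope starts non-negative and strictly increases. It therefore has a positive minimum $\eta$ on the compact set $\{\mathbf r\ge\mathbf 0:\|\mathbf r-\mathbf r^*\|=\epsilon\}$, and it is at least $\eta$ farther out. ■

### B. Proof of Lemma 2

*Proof:* Let $d(i)=\|\mathbf r(i)-\mathbf r^*\|$. Let $\mathbf u(i)=(\mathbf r(i-1)-\mathbf r^*)/d(i-1)$, taken to be $\mathbf 0$ if $d(i-1)=0$. Taking positive parts does not increase the distance to $\mathbf r^*\ge\mathbf 0$, so (9) gives
$$d(i)\le\|d(i-1)\mathbf u(i)+\alpha(i)\mathbf v(i)\|.$$
Fix $\epsilon>0$ and take $\eta$ from (3). Consider only $i$ so large that $\alpha(i)B\le\epsilon$ and $\alpha(i)B^2\le\epsilon\eta/2$.

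Call step $i$ *near* if $d(i-1)<\epsilon$. At a near step, $d(i)\le2\epsilon$. At any other step, the inequality $\sqrt{d^2+z}\le d+z/(2d)$ and (3) give
$$d(i)-d(i-1)\le\alpha(i)\,\mathbf u(i)\cdot\mathbf v(i)+\frac{\alpha(i)^2B^2}{2\epsilon}\le\alpha(i)\Big(\mathbf u(i)\cdot\xi(i)-\frac{3\eta}4\Big).\tag{14}$$
Since $\mathbf u\cdot\xi\le\|\xi\|\le\eta/4+\|\xi\|^2/\eta$, it follows that
$$d(i)-d(i-1)\le-\frac\eta2\,\alpha(i)+b(i),\qquad b(i):=\frac{\alpha(i)\|\xi(i)\|^2}{\eta}.\tag{15}$$

The series $\sum_ib(i)$ converges by (13), while $\sum_i\alpha(i)=\infty$. Hence there are infinitely many near steps, for otherwise (15) would make $d(i)$ negative. Let $m=m(n)$ be the last near step up to $n$. Then
$$d(n)\le2\epsilon+\sum_{i=m+1}^nb(i).$$
As $n\to\infty$ we have $m\to\infty$, so the sum tends to 0. Thus $\limsup_n d(n)\le2\epsilon$ for every $\epsilon>0$. ■

### C. Rate stability

*Corollary 1:* Under the hypotheses of Theorem 1, if $T_i$ is non-decreasing, then the system is rate stable.

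*Proof:* We first show that $S_k(t)/t\to s_k(\mathbf r^*)$ almost surely. By (8) the $T_i$ are unbounded, so $T_i\to\infty$. Fix an integer $\ell\ge1$, and call $t$ *good* if $[t,t+\ell]$ lies within one period. The times that are not good have density zero.

Let $\mathbf r_t$ be the TA vector in force at time $t$. Let $\mu(t)$ be the probability that the chain with fixed parameter $\mathbf r_t$, started from $x(t)$, has link $k$ active after time $\ell$. Put $z(t)=x_k(t+\ell)-\mu(t)$ for good $t$, and $z(t)=0$ otherwise.

Then $|z(t)|\le1$, and $z(t)$ has mean zero given the history up to $t$. So $E\,z(t)z(t')=0$ when $|t-t'|\ge\ell$. As in (12), the average $t^{-1}\int_0^tz(u)\,du$ has mean square at most $2\ell/t$. This bound is summable along $t=n^2$, so the average tends to 0 almost surely along the squares. Since $z$ is bounded, it does so along all $t$.

Take $\rho$ as in (11) with $R=1+\max_jr^*_j$. By Theorem 1, almost surely $\mathbf r_t\to\mathbf r^*$, and then $|\mu(t)-s_k(\mathbf r_t)|\le\rho(\ell)$ for all large $t$. Consequently
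$$\limsup_{t\to\infty}|S_k(t)/t-s_k(\mathbf r^*)|\le\rho(\ell)\quad\text{almost surely}.$$
Letting $\ell\to\infty$ proves the claim.

Now put $N=A_k-S_k$ and $\gamma=s_k(\mathbf r^*)-\lambda_k\ge0$. By the claim and the strong law for the arrivals, $N(t)+\gamma t=o(t)$ almost surely. Let $\sigma$ be the last time in $[0,t]$ at which queue $k$ is empty, or 0 if there is none. No service is wasted on $(\sigma,t]$, so
$$Q_k(t)\le Q_k(0)+N(t)-N(\sigma)\le Q_k(0)+2\sup_{u\le t}|N(u)+\gamma u|=o(t).\qquad■$$

### D. Comments on the arrival processes

Appendix IX-G of [1] notes that convergence persists if the Bernoulli assumption is replaced by
$$0\le\lambda'_k(i)\le\bar\lambda,\qquad\big|E[\lambda'_k(i)\mid\mathcal F_{i-1}]-\lambda_k\big|\le c_4/T_i.$$
Here $c_4$ is a constant, and $\mathcal F_i$ is generated by the measurements, TA's and states at the times $t_0,\dots,t_i$. Our argument also gives this extension, assuming (8) and $\sum_i\alpha(i)^2<\infty$, both of which hold in [1]. Such arrivals need not average out within a period, so here we do use the fact that a martingale bounded in $L^2$ converges almost surely [9].

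Let $\zeta(i)=\lambda'(i)-E[\lambda'(i)\mid\mathcal F_{i-1}]$. Each coordinate of the arrival part of $\xi(i)-\zeta(i)$ has square at most $\bar\lambda c_4/T_i$. Part 1 therefore gives (13) with $\xi-\zeta$ in place of $\xi$. By (14), inequality (15) holds with
$$b(i)=\frac{\alpha(i)\|\xi(i)-\zeta(i)\|^2}{\eta}+\alpha(i)\,\mathbf u(i)\cdot\zeta(i).$$
The last terms are martingale differences bounded by $B\alpha(i)$, so their partial sums are bounded in $L^2$. Hence $\sum_ib(i)$ converges almost surely. This is the only property of $b(i)$ used after (15), so again $\mathbf r(i)\to\mathbf r^*$ almost surely.

## References

[1] L. Jiang and J. Walrand, "Convergence and Stability of a Distributed CSMA Algorithm for Maximal Network Throughput," Technical Report UCB/EECS-2009-43, UC Berkeley, March 2009.

[2] L. Jiang and J. Walrand, "A Distributed CSMA Algorithm for Throughput and Utility Maximization in Wireless Networks," *46th Annual Allerton Conference*, 2008.

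[3] L. Jiang, D. Shah, J. Shin, and J. Walrand, "Distributed Random Access Algorithm: Scheduling and Congestion Control," *IEEE Transactions on Information Theory*, vol. 56, no. 12, pp. 6182–6207, 2010. arXiv:0907.1266.

[4] J. Sanders, S. C. Borst, and J. S. H. van Leeuwaarden, "Online Optimization of Product-Form Networks," arXiv:1208.6167, 2012.

[5] J. Sanders, S. C. Borst, and J. S. H. van Leeuwaarden, "Achievable Performance in Product-Form Networks," arXiv:1211.1139, 2012.

[6] J. Liu, Y. Yi, A. Proutiere, M. Chiang, and H. V. Poor, "Convergence and Tradeoff of Utility-Optimal CSMA," arXiv:0902.1996, 2009.

[7] T. Lindvall, *Lectures on the Coupling Method*, Wiley, 1992.

[8] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[9] R. Durrett, *Probability: Theory and Examples*, 3rd edition, Duxbury Press, 2004.
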